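# Population-Guided Policy Search Prefers Narrow Optima

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study which local optimum is selected in the long run by population-guided parallel policy search (P3S) when its learners follow noisy gradients. With small isotropic noise, independent learners concentrate at the global optimum. We prove that guidance by the best policy can instead concentrate the whole population at a strictly worse optimum with a narrower basin. For two optima and weak guidance, we obtain the exact leading-order threshold on the return gap. The bias occurs even if the best learner is always identified correctly, in which case it requires at least three learners. If the learners are evaluated with noise, the bias does not diminish as the population grows. It can then leave all $N$ learners with little more than a fraction $1/N$ of the return attained by a single learner.

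## 1 Introduction

Training several policies at once is a common way to make reinforcement learning less dependent on initialization. In the P3S scheme of Jung et al. (2020), a chief periodically names the best of $N$ learners, and the others are penalized for their distance from its policy. Jung et al. prove an improvement theorem for one exact update and attribute part of their empirical gain to escape from bad local optima. In this paper, we ask what happens after many such escapes: when the learners can move between optima, which optimum does the population keep?

A single gradient learner with small isotropic noise spends almost all of its time near the global optimum, and one might expect imitation of the best learner to reinforce this. However, the guidance also acts on a learner while it crosses between basins. A guide in a narrow basin assists throughout the long climb out of a neighboring wide basin. A guide in the wide basin assists only during the short climb back.

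We show that this asymmetry can outweigh a difference in return, and we compute when it does so under weak guidance. The same analysis covers the center-policy variant considered by Jung et al., whose bias vanishes as the update period shrinks. The bias of P3S does not. We then treat guidance of arbitrary strength, where the loss can be almost the entire return.

## 2 Background and Related Works

**Guidance by the Best Learner** The closest earlier analysis is that of Leader SGD (Teng et al., 2019), which uses essentially the same penalty as P3S. It gives rates for strongly convex losses, including noisy leader selection, and stationarity results for nonconvex losses. It also suggests that a small pulling force favors exploration of wide valleys. Neither that work nor Jung et al. (2020) determines which optimum is selected. Borghi et al. (2026) study population methods that copy and mutate agents.

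**Reciprocal Interaction** Elastic averaging (Zhang et al., 2015) and interacting Langevin dynamics (Kantas et al., 2019) couple the learners through a common energy. With isotropic noise, such a system has an explicit Gibbs law. This description is unavailable for P3S, where the guide is not pulled back and its identity changes.

**Long-Run Behavior of Noisy Gradient Methods** Azizian et al. (2024) describe the long-run law of single-learner SGD by large deviations. A suboptimal minimum can be selected there because of the statistics of the noise; see also Ziyin et al. (2021). Our noise is constant and isotropic, so the bias comes entirely from the guidance. The action functional and the chain induced near critical points in Appendix A are due to Freidlin and Wentzell (2012).

**Ratchets** An external fluctuating force can transport a particle through an asymmetric potential (Magnasco, 1993). Our mechanism is of this kind, with the force generated by the changes of the best learner.

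## 3 The Optimum Selected by a Guided Population

Policy parameters lie in a flat torus of any dimension, which avoids conditions at infinity. The smooth loss $L$ is the negative expected return, up to a constant. The policy distance $D(x,y)\ge0$ is smooth and symmetric, with $D(x,x)=0$. An example is the mean square difference used in P3S-TD3.

Let $N\ge2$, let $M>0$ be the update period, and put $t_j=jM$. During $[t_j,t_{j+1})$, learner $i$ follows

$$d\phi^i_t=-\nabla(L+\beta R^i_j)(\phi^i_t)\,dt+\sqrt{2\epsilon}\,dW^i_t, \tag{1}$$

where the $W^i$ are independent Brownian motions. In P3S, the chief selects a learner $b_j$ at time $t_j$, and

$$R^i_j(x)=\mathbf 1_{\{i\ne b_j\}}\,D(x,\phi^{b_j}_{t_j}).$$

We consider three schemes.

1. **Exact chief.** The index $b_j$ minimizes $L(\phi^i_{t_j})$, with any fixed rule for ties.
2. **Noisy chief.** The index $b_j$ is drawn from a distribution depending on the current policies. Every index has probability at least $p>0$, where $p$ does not depend on $\epsilon$. Comparing returns with independent Gaussian errors of any fixed positive variance is an example.
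3. **Center.** All learners use $R^i_j(x)=\frac1N\sum_l D(x,\phi^l_{t_j})$. For the mean square difference, this is the distance to the mean policy plus a constant.

The chain $X_j=(\phi^i_{t_j})_{i\le N}$ has a transition density bounded below. Hence it converges from every initialization to a unique invariant law $\mu_\epsilon$. Without the penalty, the learners are independent and each has invariant density proportional to $e^{-L/\epsilon}$.

### 3.1 The Long-Run Law under Weak Guidance

**Assumption 1.** The loss is $L=F+\beta h$, where $h$ is smooth and $F$ is a smooth Morse function with exactly two local minima $A,B$, at which $F=0$. Among the other critical points there is a unique lowest one, $z$, with value $H$. It has index one, and its two descending gradient lines end at $A$ and $B$. Finally,

$$\delta:=h(B)-h(A)>0,\qquad D_0:=D(A,B)>0.$$

Assumption 1 says that $A$ is better than $B$ by $\beta\delta+O(\beta^2)$. The guidance is thus comparable to the return gap and small compared with the barrier $H$.

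For $c\in\{A,B\}$, the *climb* $\gamma_c$ is the solution of $\dot\gamma=\nabla F(\gamma)$ running from $c$ to $z$. Given a phase $s\in[0,M]$, write, for $j\in\mathbb Z$,

$$x_j=\gamma_c(s+jM),\qquad \omega_j(y)=D(x_j,y)-D(x_{j+1},y),\qquad \psi(x)=D(x,A)-D(x,B).$$

Thus $\beta\omega_j(y)$ is the work done on a climbing learner in period $j$ by a guide at $y$. Let $\lambda$ be the smallest eigenvalue of $\nabla^2F(A)$. For $S=\{j_1<\dots<j_n\}\subset\mathbb Z$ and $y\ge0$, define

$$\kappa(S)=1+\sum_{l=1}^{n-1}\tanh\frac{\lambda M(j_{l+1}-j_l)}2,\qquad \kappa(\emptyset)=0,$$

$$G_c(y)=\sup_{s,\ S\text{ finite}}\Big\{\sum_{j\in S}\big[\psi(x_{j+1})-\psi(x_j)\big]-y\,\kappa(S)\Big\}.$$

Suppose that one learner climbs from $c$, while $k$ of the others are at $B$ and $m=N-1-k$ are at $A$. Its *gain* $g_c(k)$ is defined as follows.

- For the exact chief, $g_c(0)=D(c,A)-D(z,A)$ and $g_c(N-1)=D(c,B)-D(z,B)$. For $1\le k\le N-2$, we set $g_c(k)=g_c(0)+G_c(m\delta)$.
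- For the noisy chief, $g_c(k)=\sup_s\sum_j\max\{0,\max_y\omega_j(y)\}$, where $y$ ranges over the optima occupied by the other learners.
- For Center, $g_c(k)=\frac1N\sup_s\sum_j[m\,\omega_j(A)+k\,\omega_j(B)-D(x_{j+1},x_j)]$.

The series converge absolutely and uniformly in $s$, since each climb approaches its endpoints exponentially. The term $m\delta\kappa(S)$ in the exact gain is the price of making all $m$ learners near $A$ temporarily worse than $B$ at the selection times in $S$. Set

$$U_0=0,\qquad U_{k+1}-U_k=\delta-g_A(k)+g_B(k). \tag{2}$$

Let $O_c$ be the closed ball of radius $r=\beta^{2/3}$ around a critical point $c$. Let $K_k$ be the set of populations with $k$ learners in $O_B$ and the rest in $O_A$.

**Theorem 1.** *Under Assumption 1, for each of the three schemes and all sufficiently small $\beta$, we have $\mu_\epsilon(K_0\cup\dots\cup K_N)\to1$ as $\epsilon\to0$. Moreover, for every $k$,*

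$$\lim_{\beta\to0}\ \limsup_{\epsilon\to0}\ \Big|\frac\epsilon\beta\log\mu_\epsilon(K_k)+U_k-\min_lU_l\Big|=0.$$

*Proof.* See Appendix A. ∎

We say that the population *settles at $A$* if $\mu_\epsilon(K_0)\to1$ for all small $\beta$, and *settles at $B$* if the same holds for $K_N$. By Theorem 1, this happens when $U$ has its unique minimum at $0$ or $N$, respectively. In the second case even the best learner is at the worse optimum.

### 3.2 Comparison of the Parallel Learning Schemes

Let $\ell_c=\sup_s\sum_j|\psi(x_{j+1})-\psi(x_j)|$. When $D$ is the squared Euclidean distance along the climbs, $\ell_c$ is proportional to the length of the sampled climb projected on the line $AB$. This is our notion of basin width.

**Corollary 1.** *Suppose that Assumption 1 holds and the chief is exact. If $N=2$, the population settles at $A$. If $N\ge3$ and $\ell_A>\ell_B$, it settles at the worse optimum $B$ for all sufficiently small $\delta>0$.*

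The third learner matters because a climber can be offered either guide only if both optima are occupied by other learners. With one more assumption, we obtain sharp thresholds.

**Assumption 2.** Along the curve $A\to z\to B$ formed by the climbs, $D(\cdot,A)$ is nondecreasing and $D(\cdot,B)$ is nonincreasing. Also, $\psi(z)>0$.

Assumption 2 says that the route between the optima does not double back, and that the pass is closer to $B$. Put $\Sigma_c=\inf_s\sum_jD(x_{j+1},x_j)$.

**Corollary 2.** *Under Assumptions 1 and 2, the population settles at $B$ if $\delta<\delta^*$ and at $A$ if $\delta>\delta^*$, where $\delta^*$ is given below. The constants $c_1,c_2>0$ do not depend on $N$ or $M$.*

| Scheme | Threshold $\delta^*$ | Size |
|---|---|---|
| Center | $(\Sigma_B-\Sigma_A)/N$ | $\lvert\delta^*\rvert\le c_1M/N$ |
| Exact chief, $N=2$ | $0$ | |
| Exact chief, $N\ge3$ | the unique root of $N\delta=\sum_{m=1}^{N-2}[G_A(m\delta)-D_0]$ | $c_2/N\le\delta^*\le 2D_0/(N-2)$ |
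| Noisy chief | $(1-1/N)\,[D(z,A)-D(z,B)]$ | independent of $M$ and $p$ |

*Proof of Corollaries 1 and 2.* See Appendix B. ∎

Hence frequent updates remove the bias of Center, but not that of P3S. Enlarging the population reduces the bias of an exact chief and increases that of a noisy chief. Appendix D shows that the last threshold is unchanged under a clipped version of the P3S rule for adapting $\beta$, when the search radius and update period are small.

## 4 Guidance of Arbitrary Strength

We now fix any $\beta,M>0$ and add a narrow local optimum to a task that has only one optimum.

**Assumption 3.** The smooth functions $f$ and $f_B=f+\beta D(\cdot,B)$ are Morse, and each has exactly one local minimum. The minimum values are $0$ and $\Gamma$, respectively.

Let $\chi(|x|)$ be a smooth bump with $\chi(0)=1$, $\chi'<0$ on $(0,1)$, and $\chi=0$ on $[1,\infty)$. Consider

$$L(x)=f(x)-a\,\chi(|x-B|/w),\qquad \Delta=f(B)-a.$$

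If $\Delta>0$ and the width $w$ is small, every policy within distance $w$ of $B$ is suboptimal by at least $\Delta-O(w)$.

**Theorem 2.** *Suppose that Assumption 3 holds, the chief is noisy, and*

$$0<\Delta<\Big(1-\frac1N\Big)\Gamma.$$

*For all sufficiently small $w$, the $\mu_\epsilon$-probability that all $N$ learners are within distance $w$ of $B$ tends to one as $\epsilon\to0$.*

*Proof.* See Appendix C. ∎

**A one-state task** Let the action be the unit vector $(\cos x,\sin x)$, so that the P3S-TD3 distance is $D(x,y)=1-\cos(x-y)$. Let the return be

$$\tfrac12(1+\cos x)+a\,\chi(|x-\pi|/w).$$

Here $f=\frac12(1-\cos x)$, $B=\pi$, and $f_B=\frac12+\beta+(\beta-\frac12)\cos x$. For $\beta>\frac12$ we get $\Gamma=1$, so Theorem 2 applies whenever $1/N<a<1$. As $\epsilon\to0$, the long-run return of a single learner tends to $1$. That of every P3S learner is at most $a+O(w^2)$, which can be arbitrarily close to $1/N$.

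## 5 Conclusion

In this paper, we have shown that guidance by the best policy trades return for narrowness of the basin, and we have found the exact trade-off for two optima under weak guidance. The results concern the diffusion model (1), with unbiased gradients and with the long-time limit taken before $\epsilon\to0$. They do not contradict the one-update theorem of Jung et al., and they do not quantify the effect in a training run of fixed length. We have not shown that the condition in Theorem 2 is necessary.

## Appendix A. Proof of Theorem 1

### A.1 Preliminary Steps

A *schedule* is a sequence $\mathbf b=(b_j)$ of selections; it plays no role for Center. The *action* of a population path $\xi$ with schedule $\mathbf b$ is

$$I(\xi,\mathbf b)=\sum_i\frac14\int\big|\dot\xi^i+\nabla(L+\beta R^i)(\xi^i)\big|^2dt,$$

and is infinite if $\xi$ is not absolutely continuous. For the exact chief, the pair is *admissible* if each $b_j$ minimizes $L(\xi^i(t_j))$. For the other schemes, every pair is admissible. We write $o_\epsilon(1)$ for terms that vanish as $\epsilon\to0$ with everything else fixed.

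**Lemma 1.** *Fix a horizon of $T$ periods.*

*(a) If every admissible pair with path in a closed set $\mathcal E$ has $I\ge I_0$, then $\sup_x\mathbb P_x(\phi\in\mathcal E)\le e^{-(I_0-o_\epsilon(1))/\epsilon}$.*

*(b) Fix $\varrho>0$ and a uniformly Lipschitz family of paths $\xi$. For the noisy chief, suppose that each $\xi$ has some schedule with $I(\xi,\mathbf b)\le I_0$. Otherwise, suppose this for every schedule admissible for some path within distance $\varrho$ of $\xi$. Then, uniformly over the family,*

$$\mathbb P_{\xi(0)}(\|\phi-\xi\|_\infty<\varrho)\ge e^{-(I_0+o_\epsilon(1))/\epsilon}.$$

*Part (b) also holds for paths starting inside a period, with the current penalties included in the initial data.*

*Proof.* (a) For a fixed schedule, the solution of (1) is continuous in the initial state and the noise path. Admissibility is a closed condition, the initial states form a compact set, and there are finitely many schedules. Thus the noise paths that can produce an admissible pair in $\mathcal E$ form a closed set. By Schilder's theorem, $\sqrt{2\epsilon}\,W$ lies in this set with exponential rate at least the infimum of $\frac14\int|\dot w|^2$ over it, which is at least $I_0$.

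(b) Under an auxiliary measure $\mathbb Q$, let $\phi=\xi+\sqrt{2\epsilon}\,W$ and let the chief act on $\phi$. The process $v^i=\dot\xi^i+\nabla(L+\beta R^i)(\phi^i)$ is bounded and adapted. By Girsanov's theorem, the law of (1) has density

$$\exp\Big(-\frac1{\sqrt{2\epsilon}}\int v\cdot dW-\frac1{4\epsilon}\int|v|^2dt\Big)$$

with respect to $\mathbb Q$. With $\mathbb Q$-probability tending to one, $\|W\|_\infty$ and $|\int v\cdot dW|$ are at most $\epsilon^{-1/4}$. A noisy chief produces the required schedule with probability at least $p^T$. On these events $\phi$ is within $\varrho$ of $\xi$ and $\frac14\int|v|^2\le I_0+o_\epsilon(1)$. ∎

**Lemma 2.** *Let $V$ be Morse and $\eta>0$. There is a uniformly Lipschitz family of paths of a common duration, one from each point, that end at local minima of $V$ and satisfy $\frac14\int|\dot\xi+\nabla V|^2\le\eta$.*

*Proof.* Follow the descent flow until it is very close to its limiting critical point. If this is not a minimum, take a short segment in unit time to a point below that critical value, and repeat. There are finitely many critical values, so we finish with a short segment to a minimum. The total cost is as small as desired. The same path, preceded by a short segment, serves a neighborhood of its starting point. Take a finite subcover, and equalize the durations by waiting at the minima. ∎

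In the rest of Appendix A, positive constants $C,c_0$ do not depend on $\beta$ or $\epsilon$, and $o(\beta)$ refers to $\beta\to0$. Note that $\beta\ll r$ and $r^2=o(\beta)$. The action of one learner on $[s,t]$ has the form

$$I_{[s,t]}=\frac14\int_s^t|v|^2,\qquad v=\dot\xi+\nabla F(\xi)+\nu,\qquad |\nu|\le C_0\beta.$$

**Lemma 3.** *Let $E=(F(\xi_t)-F(\xi_s))^+$. On an interval of any length,*

$$I_{[s,t]}\ge E-C\beta\sqrt E, \tag{3}$$

$$\int_s^t\big(|\dot\xi|^2+|\nabla F|^2\big)\le8I_{[s,t]}+C\beta^2(t-s)+2F(\xi_s). \tag{4}$$

*Proof.* Let $\mathcal V$ be the set of critical values. Since $F$ is Morse, $|\nabla F|\ge c_0\operatorname{dist}(F,\mathcal V)^{1/2}$. Put

$$\theta(y)=\Big(1-\frac{C_0\beta}{c_0\operatorname{dist}(y,\mathcal V)^{1/2}}\Big)^+,$$

with $\theta=0$ on $\mathcal V$. Writing $\theta=\theta(F(\xi))$, we have

$$\tfrac14|v|^2\ge\theta\nabla F\cdot v-\theta^2|\nabla F|^2\ge\theta\dot F+\theta|\nabla F|\big((1-\theta)|\nabla F|-C_0\beta\big)\ge\theta\dot F.$$

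The integral of $1-\theta$ over an interval of length $E$ is at most $C\beta\sqrt E$, which gives (3). For (4), integrate $|\dot\xi|^2+|\nabla F|^2=|v-\nu|^2-2\dot F$ and use $F\ge0$. ∎

### A.2 The Cost of One Crossing

Fix $c\in\{A,B\}$. Consider populations in which one learner, the *mover*, starts in $O_c$, while $k$ others start in $O_B$ and the remaining $m$ start in $O_A$. Define

$$H_c(k)=H+\beta\,[h(z)-h(c)-g_c(k)].$$

**Lemma 4.** *Every admissible pair in which the mover reaches the ball around a different critical point has $I\ge H_c(k)-o(\beta)$, uniformly in its duration.*

*Proof.* Otherwise there are $\eta>0$ and a sequence $\beta\to0$ of pairs with $I\le H_c(k)-\eta\beta$. In particular, $I\le H+O(\beta)$. We pass to subsequences freely, and write $\xi$ for the mover's path.

*Step 1: the other learners stay near their optima.* Let $\mathcal B$ be the basin of $c$ for the descent flow of $F$. Its boundary is compact and invariant and contains no minimum. Hence $F\ge H$ on $\partial\mathcal B$, with equality only at $z$.

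Let $\sigma$ be the first time the mover meets $\partial\mathcal B$ or the ball around a non-minimal critical point. Then $F(\xi_\sigma)\ge H-Cr^2$. By (3), $F(\xi_t)\le H+O(\beta)$ throughout, so $\xi_\sigma\to z$. Also by (3), the mover spends action at least $H-O(\beta)$ before $\sigma$. Each other learner therefore has action $O(\beta)$, and by (3) it stays within $O(\sqrt\beta)$ of its initial optimum.

*Step 2: the mover follows the climb.* For $[s,t]\subset[0,\sigma]$, applying (3) to $[0,s]$ and $[t,\sigma]$ gives

$$I_{[s,t]}\le F(\xi_t)-F(\xi_s)+O(\beta).$$

On intervals of bounded length, removing $\nu$ changes the action by $O(\beta)$. Since $\frac14|\dot\xi+\nabla F|^2=\frac14|\dot\xi-\nabla F|^2+\dot F$, we get $\int_s^t|\dot\xi-\nabla F|^2=O(\beta)$ on such intervals.

Center time at the first instant when $F(\xi)=H/2$. By Gronwall's inequality, a subsequence converges locally uniformly to a nonconstant solution of $\dot\gamma=\nabla F(\gamma)$. Both ends of the shifted interval $[0,\sigma]$ recede to infinity, because such a solution cannot reach $c$ or $z$ in finite time. The limit lies in $\overline{\mathcal B}\cap\{F\le H\}$, so it runs from $c$ to $z$ and is a shift of $\gamma_c$. After renumbering the periods, $\xi(t_j)\to x_j$ for all $j\in\mathbb Z$ and some phase.

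*Step 3: the action of the mover.* Fix $J$, and call the periods $-J\le j<J$ the *window*. We may assume that the selections in the window are constant along the sequence. Let $\bar\omega_j$ be the limit of $R_j(\xi(t_j))-R_j(\xi(t_{j+1}))$, where $R_j$ is the mover's penalty.

In each period of the window, use $\frac14|\dot\xi+\nabla V|^2\ge\dot V$ with $V=L+\beta R_j$. On $[0,t_{-J}]$ and $[t_J,\sigma]$, use (3). The mover's action is then at least

$$H+\beta\Big[h(z)-h(c)-\sum_{j=-J}^{J-1}\bar\omega_j-\eta_J\Big]-o(\beta), \tag{5}$$

where $\eta_J$ denotes a quantity that tends to zero as $J\to\infty$.

For the noisy chief, $\bar\omega_j$ is zero or equals $\omega_j(y)$ for an optimum $y$ occupied by another learner. For Center, it is the $j$-th term in the definition of the gain. An exact chief does not select the mover in the window, since its loss stays bounded away from zero while the other losses are $O(\beta)$. Thus $\sum\bar\omega_j\le g_c(k)+\eta_J$ in all cases except the exact chief with $1\le k\le N-2$. In these cases, (5) gives a contradiction for large $J$.

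*Step 4: the price of a guide at $B$.* In the remaining case, let $S$ be the set of periods in the window whose guide is near $B$. Then

$$\sum\bar\omega_j\le g_c(0)+\sum_{j\in S}[\psi(x_{j+1})-\psi(x_j)]+\eta_J. \tag{6}$$

Suppose that $S\ne\emptyset$, and let $i$ be one of the $m$ other learners near $A$. Admissibility gives $F(\xi^i(t_j))\ge\beta\delta-o(\beta)$ for $j\in S$. By Step 1 and (4), $(\xi^i-A)/\sqrt\beta$ is bounded in the Sobolev space $H^1$ on the window. Let $y$ be a weak and uniform limit.

Put $\Lambda=\nabla^2F(A)$ and $E_j=\frac12y(t_j)^\top\Lambda y(t_j)$, so that $E_j\ge\delta$ on $S$. By (3) and weak lower semicontinuity, the action of learner $i$ divided by $\beta$ has lower limit at least

$$E_{\min S}+\frac14\int_{t_{\min S}}^{t_{\max S}}|\dot y+\Lambda y|^2. \tag{7}$$

For a scalar path with endpoints $y_0,y_t$, the Euler–Lagrange equation gives

$$\min\int_0^t(\dot y^2+\lambda'^2y^2)=\frac{\lambda'}2\Big[(y_0+y_t)^2\tanh\frac{\lambda't}2+(y_0-y_t)^2\coth\frac{\lambda't}2\Big]\ge\lambda'(y_0^2+y_t^2)\tanh\frac{\lambda't}2.$$

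Apply this to each eigenvalue $\lambda'\ge\lambda$ of $\Lambda$. For consecutive elements $j<j'$ of $S$, we obtain

$$\frac14\int_{t_j}^{t_{j'}}|\dot y+\Lambda y|^2\ge\frac{E_{j'}-E_j}2+\frac{E_j+E_{j'}}2\tanh\frac{\lambda M(j'-j)}2.$$

Summing shows that (7) is at least $\delta\kappa(S)$. The $m$ learners therefore spend at least $\beta m\delta\kappa(S)-o(\beta)$, which is also true for $S=\emptyset$. Together with (5), (6) and the definition of $G_c$, this gives a contradiction for large $J$. ∎

**Lemma 5.** *For $\eta>0$ and small $\beta$, there is $T$ such that the following holds for small $\epsilon$, uniformly in the initial population. With probability at least $e^{-(H_c(k)+\eta\beta)/\epsilon}$, after $T$ periods the mover is in the ball around the other optimum and the other learners are in their initial balls.*

*Proof.* Choose a phase, and where relevant a set $S$ or a sequence of guides, that attains $g_c(k)$ to within $\eta$. For the noisy chief, the option $0$ is realized by selecting the mover. Choose a window containing $S$ outside which the climb has length at most $\eta$. Let $J'=\lceil C\log(1/\beta)\rceil$ with $C$ large, so that $x_{-J'}\in O_c$ and $x_{J'}\in O_z$.

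The mover follows $\gamma_c$ from $x_{-J'}$ to $x_{J'}$, and then descends the other climb for $2J'$ periods. We join these pieces to each other, to the initial point and to the final optimum by segments of length $O(r)$, each lasting one period. The segments and the descent cost $O(r^2+\beta^2J')=o(\beta)$. During the climb,

$$\tfrac14|v|^2=\dot F+\dot\xi\cdot\nu+\tfrac14|\nu|^2,\qquad \nu=\beta\nabla(h+R_j).$$

Whatever the selections outside the window, the mover's action is therefore at most

$$H+\beta\Big[h(z)-h(c)-\sum_{\rm window}\bar\omega_j+C\eta\Big]+o(\beta).$$

The other learners move to their optima and rest there, at cost $o(\beta)$. The only exception is the exact chief with $1\le k\le N-2$ and $S\ne\emptyset$. In that case, let $\varsigma$ be the bounded continuous function that equals $1$ at the times $t_j$, $j\in S$, and solves $\ddot\varsigma=\lambda^2\varsigma$ elsewhere. At all other times, $0<\varsigma<1$. During the climb, the $m$ learners near $A$ follow

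$$A+\sqrt{2\beta\delta'/\lambda}\;\varsigma(t)\,e_\lambda,$$

where $e_\lambda$ is a unit eigenvector for $\lambda$ and $\delta'$ is slightly larger than $\delta$. This path begins and ends within $r$ of $A$. It attains equality in the computation of Step 4, so it costs $\beta\delta'\kappa(S)+o(\beta)$ per learner. Within the window, the best learner is then near $B$ exactly for $j\in S$, and the same holds for all sufficiently close paths.

In every case the total action is at most $H_c(k)+C\eta\beta$. Apply Lemma 1(b) and rename $\eta$. ∎

### A.3 Proof of Theorem 1

Fix $\eta>0$, then a small $\beta$, and let $\epsilon$ be small. Let $K$ be the set of populations in which every learner lies in the ball around some critical point, and put $K_*=K\setminus\bigcup_kK_k$. Let $\tau=\min\{j\ge1:X_j\in K\}$. For $\mathcal S\subset K$, define in the stationary chain

$$\mathcal F(\mathcal S)=\mathbb P(X_0\in\mathcal S,\ X_\tau\in K\setminus\mathcal S).$$

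The chain induced on $K$ preserves the restriction of $\mu_\epsilon$. This and a union bound over the time of a crossing give

$$\mathcal F(\mathcal S)=\mathcal F(K\setminus\mathcal S),\qquad \mathbb P(X_0\in\mathcal S,\ X_T\in K\setminus\mathcal S)\le T\mathcal F(\mathcal S). \tag{8}$$

*Long excursions.* For any path, $|\nabla F(\xi(t_j))|^2\le C\int_{t_j}^{t_{j+1}}(|\dot\xi|^2+|\nabla F|^2)$. By (4), a population that avoids the interior of $K$ at $T_0$ consecutive selection times has $8I\ge T_0(c_0r^2-C\beta^2)-C$. Hence, by Lemma 1(a), some $T_0=T_0(\beta)$ satisfies

$$\sup_x\mathbb P_x(\tau>T_0)\le e^{-2H/\epsilon}. \tag{9}$$

*The mass outside $\bigcup_kK_k$.* A learner going from $O_A$ or $O_B$ to another ball must reach level $H-Cr^2$. By (3), this costs at least $0.95H$. Thus $\mathcal F(K\setminus K_*)\le e^{-0.9H/\epsilon}$.

By Lemmas 2 and 1(b), every population reaches $\bigcup_kK_k$ at a fixed later time with probability at least $e^{-0.1H/\epsilon}$. Now (8) yields $\mu_\epsilon(K_*)\le e^{-0.7H/\epsilon}$. Furthermore,

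$$\mu_\epsilon(K^c)\le\mathbb P(\tau>T_0)+T_0\,\mathbb P(X_0\in K,\ X_1\notin K).$$

Since $r\gg\beta$, the drift points strictly inward on $\partial O_A$ and $\partial O_B$ for every guide. The last probability is therefore at most $\mu_\epsilon(K_*)+o_\epsilon(1)$. This proves the first assertion.

*The ratios.* Write $\mu_k=\mu_\epsilon(K_k)$. For $k<N$, let $\mathcal S\subset K$ consist of the populations with at least $N-k$ learners in $O_A$. By Lemma 5 and (8),

$$\mathcal F(K\setminus\mathcal S)\ge T^{-1}\mu_{k+1}\,e^{-(H_B(k)+\eta\beta)/\epsilon}.$$

Apart from the excursions in (9), there are three contributions to $\mathcal F(\mathcal S)$.

- From $K_k$, the contribution is at most $\mu_ke^{-(H_A(k)-\eta\beta)/\epsilon}$, by Lemmas 4 and 1(a).
- From the sets $K_l$ with $l<k$, two learners must leave $O_A$. This contributes at most $e^{-1.8H/\epsilon}$.
- From $K_*$, one learner must leave $O_A$. This contributes at most $\mu_\epsilon(K_*)e^{-0.9H/\epsilon}\le e^{-1.6H/\epsilon}$.

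Since $H_A(k)-H_B(k)=\beta(U_{k+1}-U_k)$, the balance in (8) gives

$$\mu_{k+1}\le\mu_k\,e^{-\beta(U_{k+1}-U_k-3\eta)/\epsilon}+e^{-H/(2\epsilon)}.$$

Counting the learners in $O_B$ instead gives the same inequality with $k$ and $k+1$ exchanged.

Some $\mu_k$ is at least $1/(N+2)$. Moving outward from this index shows that all $\mu_k\ge e^{-C\beta/\epsilon}$, so the additive terms are negligible. Multiplying the ratios and using $\sum_k\mu_k\to1$, we obtain

$$\big|\epsilon\log\mu_k+\beta(U_k-\min_lU_l)\big|\le C\eta\beta+o_\epsilon(1).$$

Since $\eta$ was arbitrary, the theorem follows. ∎

## Appendix B. Proofs of the Corollaries

For the exact chief, the increments in (2) are

$$U_{k+1}-U_k=\begin{cases}\delta+D_0,&k=0,\\ \delta+D_0-G_A(m\delta)+G_B(m\delta),&1\le k\le N-2,\\ \delta-D_0,&k=N-1.\end{cases} \tag{10}$$

Each $G_c$ is a finite-valued supremum of nonincreasing affine functions, so it is continuous on $[0,\infty)$. Summing the positive increments of $\psi$ gives $G_c(0)=\frac12[\ell_c+\psi(z)-\psi(c)]$, where $\psi(A)=-D_0$ and $\psi(B)=D_0$.

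*Proof of Corollary 1.* For $N=2$, both $U_1=\delta+D_0$ and $U_2=2\delta$ are positive. For $N\ge3$, the middle increments in (10) tend to $-\frac12(\ell_A-\ell_B)<0$ as $\delta\to0$. For small $\delta$, the sequence therefore decreases from $k=1$ onward, and $U_N<0=U_0$. ∎

*Proof of Corollary 2.* In each case we show that $U$ is concave. Its unique minimizer is then $0$ if $U_N>0$, and $N$ if $U_N<0$.

*Noisy chief.* By Assumption 2, only a guide at the destination does positive work. Hence

$$g_A(k)=[D_0-D(z,B)]\,\mathbf 1_{\{k\ge1\}},\qquad g_B(k)=[D_0-D(z,A)]\,\mathbf 1_{\{k\le N-2\}}.$$

Both brackets are nonnegative, so $U$ is concave. Summing gives $U_N=N\delta-(N-1)\psi(z)$.

*Center.* The increments are $\delta+\frac1N[(m-k)D_0+\Sigma_A-\Sigma_B]$. They decrease in $k$ and sum to $N\delta+\Sigma_A-\Sigma_B$. Since $D(x,y)\le C|x-y|^2$, the Cauchy–Schwarz inequality gives $0\le\Sigma_c\le CM\int|\dot\gamma_c|^2=CMH$.

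*Exact chief.* Let $N\ge3$. By Assumption 2, $G_B=0$ and $G_A(0)=D_0+\psi(z)\le2D_0$. Thus (10) is nonincreasing in $k$, and

$$U_N=N\delta-\sum_{m=1}^{N-2}[G_A(m\delta)-D_0].$$

This is continuous and strictly increasing in $\delta$, negative at zero, and unbounded above. It has a unique root $\delta^*$. Since $G_A(y)\le(2D_0-y)^+$,

$$(N-2)D_0\le\sum_mG_A(m\delta^*)\le2D_0^2/\delta^*,$$

which proves the upper bound.

For the lower bound, choose $t>0$ with $\psi(\gamma_A(t))-\psi(\gamma_A(-t))\ge D_0+\frac34\psi(z)$. Let $S$ consist of the periods meeting $[-t,t]$. Then $\kappa(S)\le2+\lambda t$ for every $M$. With $c_2=\psi(z)/(8+4\lambda t)$, we get $G_A(y)\ge D_0+\frac12\psi(z)$ for $y\le c_2$. Hence $U_N\le c_2-\frac12\psi(z)<0$ whenever $\delta\le c_2/N$. ∎

## Appendix C. Proof of Theorem 2

Put $u(x)=a[1-\chi(|x-B|/w)]$. Every learner has drift $-\nabla u+\nu$, where $|\nu|\le C_0$ and $C_0$ does not depend on $w$. Fix a small $\eta>0$. On $\{\eta/2\le u\le a-\eta\}$, the norm $|\nabla u|$ is of order $1/w$. We take $w$ small enough that $\eta|\nabla u|\ge2C_0$ there.

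### C.1 Capturing One More Learner

Let $I_0=f(B)+3\eta$, and let $I_k=f(B)-\Gamma+3\eta$ for $k\ge1$.

**Lemma 6.** *For small $w$, there is a multiple $T$ of $M$ with the following property. Let $k<N$, and suppose that at some time at least $k$ learners have $u<a-\eta$. With conditional probability at least $e^{-(I_k+o_\epsilon(1))/\epsilon}$, at least $k+1$ learners have $u\le\eta$ a time $T$ later.*

*Proof.* Choose $k$ such learners and one further learner, the mover. All learners except the mover follow the noiseless dynamics. On $\{\eta/2\le u\le a-\eta\}$, these dynamics satisfy $\dot u\le-\frac12|\nabla u|^2$. For small $w$, the $k$ chosen learners therefore stay within $w$ of $B$, reach $\{u\le\eta/2\}$ within unit time, and remain there.

The mover follows the noiseless dynamics until the next selection. From then on, the chief selects one of the $k$ learners if $k\ge1$, and selects the mover if $k=0$. Outside the ball of radius $w$ around $B$, the mover's drift is $-\nabla V+O(w)$, with $V=f_B$ or $V=f$, respectively.

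Using Lemma 2, let the mover descend to the minimum of $V$ and then traverse in reverse the descent path from $B$. Reversal adds $V(B)-\min V$ to the action, and the durations do not depend on $w$. Stop as soon as the mover is in the ball. The action so far is at most $V(B)-\min V+2\eta+O(w)$.

Next add an inward radial control of size $C_0+1$ until $u\le a-\eta$. Since $-\nabla u$ also points inward, this takes time at most $w$ and action $O(w)$. Afterwards the mover follows the noiseless dynamics into $\{u\le\eta/2\}$. The total action is at most $I_k$, and Lemma 1(b) applies. ∎

### C.2 Bounding the Escapes

Let $\zeta:\mathbb R\to[0,1]$ be smooth, zero outside $(\eta,a-\eta)$, equal to one on $[2\eta,a-2\eta]$, and nonincreasing on $[2\eta,\infty)$. Define

$$Q(y)=\frac1Z\int_0^y\zeta(s)\,e^{(1-\eta)s/\epsilon}ds,\qquad q(x)=Q(u(x)),$$

where $Z$ is chosen so that $Q(a)=1$. Then $q=0$ on $\{u\le\eta\}$ and $q=1$ on $\{u\ge a-\eta\}$.

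**Lemma 7.** *The Itô drift of $q(\phi^i_t)$ is at most $\alpha\,(1-q(\phi^i_t))$, where $\alpha=e^{-(a'-o_\epsilon(1))/\epsilon}$ and $a'=(1-\eta)(a-4\eta)$.*

*Proof.* The drift equals

$$Q'(u)\big(-\eta|\nabla u|^2+\nu\cdot\nabla u+\epsilon\operatorname{tr}\nabla^2u\big)+\frac\epsilon Z\,\zeta'(u)\,e^{(1-\eta)u/\epsilon}|\nabla u|^2.$$

By the choice of $w$, the first term is nonpositive for small $\epsilon$. The second can be positive only where $u\le2\eta$, and there $q\le\frac12$. The claim follows from $Z\ge e^{((1-\eta)(a-2\eta)-o_\epsilon(1))/\epsilon}$. ∎

### C.3 Proof of Theorem 2

Start the process from $\mu_\epsilon$. Let $P_k(t)$ be the probability of exactly $k$ successes among $N$ independent coins with success probabilities $1-q(\phi^i_t)$. Put $\bar P_k=\sup_t\mathbb EP_k(t)$. Fix $k<N$, and let $Y_t=\sum_{l\le k}P_l(t)$.

The function $Y$ is affine in each $q(\phi^i)$, and its slope is the probability of exactly $k$ successes among the other coins. The Brownian motions are independent, so there are no cross terms in Itô's formula. By Lemma 7, the drift $\mathsf d_t$ of $Y$ satisfies

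$$\mathsf d_t\le\alpha\,(k+1)\,P_{k+1}(t).$$

For any $s$, the variables $Y_s$ and $Y_{s+T}$ have the same law. Hence

$$\mathbb E\int_s^{s+T}\mathsf d_t^-\,dt=\mathbb E\int_s^{s+T}\mathsf d_t^+\,dt\le\alpha NT\,\bar P_{k+1}.$$

By convexity,

$$\mathcal R=Y_{s+T}^{1+\epsilon}-Y_s^{1+\epsilon}-(1+\epsilon)\,Y_s^\epsilon\,(Y_{s+T}-Y_s)\ge0,$$

and $\mathcal R=\epsilon Y_s^{1+\epsilon}$ when $Y_{s+T}=0$. On the one hand, for $\epsilon\le1$,

$$\mathbb E\mathcal R=-(1+\epsilon)\,\mathbb E\Big[Y_s^\epsilon\int_s^{s+T}\mathsf d_t\,dt\Big]\le2\alpha NT\,\bar P_{k+1}.$$

On the other hand, if $P_k(s)>0$, then at least $k$ learners have $u<a-\eta$, and the event in Lemma 6 forces $Y_{s+T}=0$. Using $Y_s\ge P_k(s)$ and Jensen's inequality,

$$\mathbb E\mathcal R\ge\epsilon\,e^{-(I_k+o_\epsilon(1))/\epsilon}\,\big(\mathbb EP_k(s)\big)^{1+\epsilon}.$$

Taking the supremum over $s$ gives $\bar P_k^{1+\epsilon}\le e^{(I_k-a'+o_\epsilon(1))/\epsilon}\bar P_{k+1}$. Since $\bar P_N\le1$, downward induction yields

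$$\limsup_{\epsilon\to0}\ \epsilon\log\bar P_k\le\sum_{l=k}^{N-1}(I_l-a').$$

As $\eta\to0$, the right-hand side tends to $(N-k)(\Delta-\Gamma)$ for $k\ge1$, and to $N\Delta-(N-1)\Gamma$ for $k=0$. All these limits are negative. For small $\eta$, we therefore have $\bar P_k\to0$ for every $k<N$, so $\mathbb EP_N(0)\to1$. Finally, $P_N(0)$ vanishes unless all learners are within distance $w$ of $B$. ∎

## Appendix D. Adaptation of $\beta$

Jung et al. (2020) adapt the penalty weight at the end of each period. They compare $\widehat D_{spread}$, the average distance of the non-best learners from the guide, with $\max\{\rho\widehat D_{change},d_{min}\}$. Here $\widehat D_{change}$ is their average distance from their own previous policies. The weight is doubled if the ratio exceeds $1.5$ and halved if it is below $1/1.5$.

We consider this rule with the weight clipped to $\{\beta,\beta/2,\dots,\beta/2^{n_0}\}$, for any fixed $n_0$. The unclipped rule is not covered.

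**Proposition 1.** *Suppose that Assumptions 1 and 2 hold and that*

$$\min\{D(z,A),D(z,B)\}>1.5\max\Big\{(N-1)\,d_{min},\ \rho\sup_{c,t}D\big(\gamma_c(t+M),\gamma_c(t)\big)\Big\}. \tag{11}$$

*Then the conclusion of Corollary 2 for the noisy chief holds, with the same threshold, for every invariant law of the adaptive scheme.*

*Proof.* Include the current weight in the state and the weights in the schedule. There are still finitely many schedules on a finite horizon. Lemma 1 therefore holds, provided the action bound in part (b) is checked for all weights that the rule can produce near the path. The estimates that use only $|\nu|\le C_0\beta$ are unchanged.

In Lemma 4, each $\bar\omega_j$ is multiplied by a number in $[0,1]$. It remains at most $\max\{0,\max_y\omega_j(y)\}$, so the lemma holds.

It remains to check Lemma 5. If no other learner is at the destination, the gain is zero and the chief selects the mover. Otherwise, let the chief select a learner at the destination $c'$ throughout the climb. By Assumption 2, in every period of the climb and on all sufficiently close paths,

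$$(N-1)\widehat D_{spread}\ge D(z,c')-o(1),\qquad (N-1)\widehat D_{change}\le\sup_tD\big(\gamma_c(t+M),\gamma_c(t)\big)+o(1).$$

By (11), the weight reaches $\beta$ within $n_0$ periods and stays there during the climb. This happens before the window begins, since $J'\to\infty$. Hence Lemma 5 holds with the same gain, and Appendices A.3 and B apply unchanged. ∎
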